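Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# On the Distance from the Gradient of a Convex Function to the Image of Its Hessian

**Abstract**—Newton's system $f''(x)s=f'(x)$ is studied for convex polynomials in $n$ variables that have a unique minimizer and degree at most an even number $d$. The system is solvable near the minimizer of every such polynomial if and only if $n=1$, $d=2$, or $(n,d)=(2,4)$. In the remaining cases, we estimate the best exponent $\theta$ for which a residual $O(\|f'(x)\|^{1+\theta})$ can be guaranteed. It equals $1$ for quartics and is never less than $(24d)^{-n}/18$. For $n\ge3$ and $d\ge18$, examples are constructed showing that it is at most $(d/11)^{1-n}/12$. Thus, for each fixed $d\ge18$, the best exponent is exponentially small in the dimension.

A step of Newton's method for a smooth convex function $f$ of $n$ variables is found from the linear system

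$$f''(x)s=f'(x). \tag{1}$$

If the Hessian is singular at the minimizer $x^*$, the very existence of the step is in question. Denisov, Evtushenko, and Tret'yakov [1, Corollary 4] assert that (1) is solvable everywhere near an isolated minimizer of a convex function whose derivatives of all orders have a common local bound. They deduce that Newton's method converges linearly, and the solvability assertion recurs in [2]. Every convex polynomial with a unique minimizer meets the hypotheses of [1]. Newton's method at singular roots of general systems is surveyed in [3], and smooth convex examples of failure for its damped and continuous versions are given in [4, 5]. Inexact methods [6, 7] ask only for a small relative residual in (1). We show that the assertion of [1] is false in general, find all dimensions and degrees in which it is true, and bound its best possible inexact replacement from both sides. We know of no earlier classification or lower bound for this problem.

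The least residual in (1) is

$$\rho(x)=\min_s\|f''(x)s-f'(x)\|=\max\{\langle f'(x),v\rangle:\ f''(x)v=0,\ \|v\|\le1\}. \tag{2}$$

For even $d\ge2$, let $\mathcal K(n,d)$ be the class of polynomials of degree at most $d$ that are convex on $\mathbb R^n$ and have a unique minimizer.

**Definition 1.** The number $\theta(n,d)\in[0,\infty]$ is the supremum of those $\theta\ge0$ for which every $f\in\mathcal K(n,d)$ satisfies $\rho(x)=O(\|f'(x)\|^{1+\theta})$ as $x\to x^*$.

The assertion of [1] would give $\theta(n,d)=\infty$. Our main result (Theorems 3 and 4) is

$$\frac1{18}(24d)^{-n}\le\theta(n,d)\le\frac1{12}\Big(\frac d{11}\Big)^{1-n},\qquad n\ge3,\quad d\ge18. \tag{3}$$

Adding squares of new variables carries any example to higher dimensions, so $\theta(n,d)$ is nonincreasing in both arguments. Except in Examples 1 and 2, we take $x^*=0$ and $f(0)=0$. The letters $c$ and $K$ denote positive constants that may depend on the function but not on the point. We write $a\asymp b$ if $cb\le a\le Kb$, and $A[v]^2$ for $\langle Av,v\rangle$.

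We begin with quartics. Let $f=f_2+f_3+f_4\in\mathcal K(n,4)$, where $f_j$ is a form of degree $j$. Write $x=(t,y)$ with $t\in\operatorname{Ker}f''(0)$ and $y\in\operatorname{Im}f''(0)$. For $u\in\operatorname{Ker}f''(0)$, the nonnegative polynomial $f''(x)[u]^2$ vanishes at the origin, so its linear part $f_3''(x)[u]^2$ is zero. Hence $f_3$ is at most linear in $t$. By uniqueness of the minimizer, $f(t,0)=f_4(t,0)\ge c\|t\|^4$.

**Lemma 1.** *If $f\in\mathcal K(2,4)$, then system* (1) *is solvable in a neighborhood of the minimizer.*

**Proof.** There is nothing to prove if $f''(0)$ is nonsingular. If $f''(0)=0$, then $f=f_4$ and $s=x/3$ is a solution. Suppose that $f''(0)$ has rank one. Solvability is preserved by invertible linear substitutions and by multiplying $f$ by a positive number. After scaling $y$ and removing the term $t^3y$ by adding a multiple of $y$ to $t$, we have

$$f=\frac{y^2}2+\frac a2ty^2+\frac\beta3y^3+\frac\alpha{12}t^4+\frac\mu2t^2y^2+\frac\nu3ty^3+\frac\gamma{12}y^4,\qquad\alpha>0.$$

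Then $f_{yy}=1+at+2\beta y+\mu t^2+2\nu ty+\gamma y^2$, and the Hessian determinant is

$$J=(\alpha t^2+\mu y^2)f_{yy}-y^2(a+2\mu t+\nu y)^2\ge0.$$

We may assume that the origin is not an isolated zero of $J$. The quadratic part of $J$ is $\alpha t^2+(\mu-a^2)y^2$, so $\mu=a^2$. If $a=0$, then $J(0,y)=-\nu^2y^4$ forces $\nu=0$. The variables separate, and (1) is solvable near the origin.

If $a\ne0$, scale $t$ so that $a=\mu=1$. Since $J(0,y)=2(\beta-\nu)y^3+O(y^4)$, we have $\nu=\beta$ and

$$J=\alpha t^2f_{yy}+y^2(-3t-3t^2-2\beta ty+\delta y^2),\qquad\delta=\gamma-\beta^2.$$

Give $t$ weight $2$ and $y$ weight $1$. The part of $J$ of lowest weight is $\alpha t^2-3ty^2+\delta y^4$. It is nonnegative and must vanish somewhere outside the origin, whence $4\alpha\delta=9$. Replacing $f$ by $\lambda^{-2}f(t,\lambda y)$, we arrange that $\alpha=\delta=3/2$. Now $J(y^2,y)=\beta y^5+O(y^6)$, so $\beta=0$. But then

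$$\frac23J=\Big(t-y^2+\frac{t^2}2\Big)^2+\frac34t^4+\frac12t^2y^2$$

vanishes only at the origin, contrary to our assumption. ∎

**Example 1.** On $\mathbb R^2$, let

$$f(x)=r^6-5r^4+15r^2-16x_1,\qquad r=\|x\|.$$

The radial part is even in $r$ and has second derivative $30(r^2-1)^2$. Hence $f$ is strictly convex, and its minimizer is $(1,0)$. At $x=(\cos\tau,\sin\tau)$, we have $f''(x)x=0$ and $\langle f'(x),x\rangle=16(1-\cos\tau)$. Thus, (1) is unsolvable at every point of the unit circle except the minimizer.

**Example 2.** On the three-dimensional space of symmetric $2\times2$ matrices with the Frobenius norm, let

$$f(X)=\tfrac14\operatorname{tr}X^4-X_{11}.$$

The form $f''(X)[Y]^2=2\operatorname{tr}(X^2Y^2)+\operatorname{tr}(XYXY)$ lies between $\|XY\|^2$ and $3\|XY\|^2$, so $f$ is convex. Its gradient $X^3-e_1e_1^T$ vanishes only at $e_1e_1^T$. Take $X=aa^T$ and $Y=bb^T$, where $a=(\cos\tau,\sin\tau)$ and $b=(-\sin\tau,\cos\tau)$. Since $XY=0$, the matrix $Y$ lies in the kernel of the Hessian. Moreover, $\langle f'(X),Y\rangle=-\sin^2\tau$ and $\|f'(X)\|^2=2\sin^2\tau$. Therefore, $\rho(X)\ge\|f'(X)\|^2/2$ at these points.

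**Theorem 1.** *System* (1) *is solvable in some neighborhood of the minimizer for every $f\in\mathcal K(n,d)$ if and only if $n=1$, $d=2$, or $(n,d)=(2,4)$.*

**Proof.** For $n=1$, the polynomial $f''$ has finitely many zeros. For $d=2$, take $s=x-x^*$. The case $(2,4)$ is Lemma 1. Every other class contains Example 1 or Example 2, with squares of new variables added if necessary. ∎

These are exactly the cases in which all nonnegative polynomials are sums of squares (Hilbert [8]) and all convex polynomials are sos-convex (Ahmadi and Parrilo [9]). Our proof uses neither result.

**Remark 1.** Let $f''(\bar x)v=0$ and $\langle f'(\bar x),v\rangle\ne0$. A solution of (1) satisfies $\langle s,f''(x)v\rangle=\langle f'(x),v\rangle$, so $\|s\|\to\infty$ as $x\to\bar x$. In Example 1, the Hessian is nonsingular off the unit circle. The Newton operator is therefore unbounded in every neighborhood of $x^*$, and the contraction estimate in [1, Remark 3] fails as well.

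For quartics, Example 2 is the worst possible in every dimension.

**Theorem 2.** *Every $f\in\mathcal K(n,4)$ satisfies $\rho(x)\le K\|f'(x)\|^2$ near its minimizer. Consequently, $\theta(n,4)=1$ for $n\ge3$.*

**Proof.** Use the splitting $x=(t,y)$, and let $v=(u,w)$ be a unit vector in $\operatorname{Ker}f''(x)$. The polynomial $\lambda\mapsto f''(\lambda x)[v]^2$ has degree at most two, is nonnegative, and vanishes at $\lambda=1$. It therefore equals $(1-\lambda)^2f_2''[v]^2$. Comparing linear terms gives

$$c\|w\|^2\le2f_2''[v]^2=-f_3''(x)[v]^2=O(\|y\|\|w\|+\|x\|\|w\|^2).$$

Hence $\|w\|=O(\|y\|)$ for small $x$. By Euler's identity,

$$3\langle f'(x),v\rangle=\langle3f'(x)-f''(x)x,v\rangle=\langle2f_2'(x)+f_3'(x),v\rangle=O(\|y\|^2).$$

It remains to show that $\|y\|=O(\|f'(x)\|)$. Near the origin,

$$f(x)=f_2(y)+f_4(t,0)+O(\|x\|\|y\|^2+\|x\|^3\|y\|)\ge c\|x\|^4,$$

so convexity gives $\|f'(x)\|\ge c\|x\|^3$. The required bound follows from $f_y=f_2'(y)+O(\|x\|\|y\|+\|x\|^3)$. Example 2 shows that the exponent is sharp. ∎

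For arbitrary degree, we apply Łojasiewicz's gradient inequality to $\langle f'(x),v\rangle$ as a function of $(x,v)$. The inequality [10] says that, near any zero of a real analytic function $h$, one has $\|h'\|\ge c|h|^\alpha$ for some $\alpha<1$. The effective version of D'Acunto and Kurdyka [11], used in $2n$ variables, would bound $\theta(n,d)$ from below by a quantity of order $(3d)^{-2n}$. We follow their idea of minimizing the norm of the gradient on level sets. Linearity in $v$ allows us to replace $2n$ by $n$. Set

$$N=18(24d)^n.$$

**Lemma 2.** *For any real polynomial $T$ in $n$ variables of degree at most $d$,*

$$|\langle T'(x),v\rangle|^{1-1/N}\le K\big(\|T'(x)\|+\|T''(x)v\|\big),\qquad\|x\|\le1,\quad\|v\|\le1. \tag{4}$$

**Proof.** Consider the polynomials

$$h=\langle T'(x),v\rangle,\qquad E=\|h'\|^2=\|T'(x)\|^2+\|T''(x)v\|^2,\qquad b=\|x\|^2+\|v\|^2-2.$$

We may assume that $h\not\equiv0$. Since $h$ is odd in $v$ and $|h|\le\|T'(x)\|$ for $\|v\|\le1$, only small positive values of $h$ need to be treated. For small $\tau>0$, let

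$$\omega(\tau)=\min\{E:\ h=\tau,\ b\le0\}.$$

This function is semialgebraic. The gradient inequality and compactness show that $\omega(\tau)\asymp\tau^a$ as $\tau\to+0$, with a rational $a<2$. We estimate the denominator of $a$.

Both $h$ and its restriction to the sphere $b=0$ have finitely many critical values. Hence, for small $\tau>0$, a point at which $\omega(\tau)$ is attained satisfies the Lagrange conditions

$$E'=\lambda h'+\mu b',\qquad\mu b=0.$$

Let $Z\subset\mathbb C^n\times\mathbb C^{n+2}$ be the set of their complex solutions $(x;v,\lambda,\mu)$, and put $Z_\tau=Z\cap\{h=\tau\}$ for $\tau\in\mathbb C$. On an irreducible component of $Z_\tau$, either $\mu$ or $b$ vanishes identically. Thus, $dE=\lambda\,dh+\mu\,db=0$ on its smooth part, and $E$ is constant on the component.

The equations of $Z_\tau$ have degree at most $2d$ in $x$ and at most $3$ in $(v,\lambda,\mu)$. They become linear under the Segre–Veronese embedding of $\mathbb P^n\times\mathbb P^{n+2}$ of bidegree $(2d,3)$, whose image has degree

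$$\Delta=\binom{2n+2}{n}(2d)^n3^{n+2}\le4^n(2d)^n3^{n+2}=\frac N2.$$

By Bézout's inequality [12, Example 12.3.1], a linear section of a projective variety of degree $\Delta$ has at most $\Delta$ irreducible components. Therefore, the constructible set $(h,E)(Z)\subset\mathbb C^2$ has at most $\Delta$ points over each $\tau$. Up to finitely many points, it is a curve $Q(\tau,\omega)=0$, where $Q$ is a nonzero squarefree polynomial. Counting the points of a generic fiber gives $\deg_\omega Q\le\Delta$.

Since $Q(\tau,\omega(\tau))=0$ for small $\tau>0$, two distinct monomials of $Q$ have the same order in $\tau$ after this substitution. That is, $i+aj=i'+aj'$ for integers with $0<|j-j'|\le\Delta$. It follows that $a\le2-1/\Delta\le2-2/N$, which proves (4). ∎

**Theorem 3.** *Suppose that $f'(0)=0$ and that one of the following conditions holds:*

(a) *$f$ is a polynomial of degree at most $d$;*

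(b) *near the origin, $f$ is convex, belongs to $C^{d+1}$, and satisfies $f(x)-f(0)\ge c\|x\|^d$.*

*Then, for every sufficiently small $x$, there is a vector $s$ such that*

$$\|s\|\le K\|f'(x)\|^{1/N},\qquad\|f''(x)s-f'(x)\|\le K\|f'(x)\|^{1+1/N}.$$

*In particular, $\theta(n,d)\ge(24d)^{-n}/18$.*

**Proof.** Put $g=f'(x)$ and $H=f''(x)$. In case (a), inequality (4) holds for $f$ itself. In case (b), let $T$ be the Taylor polynomial of $f$ of degree $d$. Convexity gives $\|g\|\ge c\|x\|^{d-1}$. Also, $\|H-T''(x)\|=O(\|x\|^{d-1})$ and $\|g-T'(x)\|=O(\|x\|^d)$. Since $d(1-1/N)\ge d-1$, inequality (4) passes from $T$ to $f$ for small $x$.

In both cases, combining (4) for unit vectors with $|\langle g,v\rangle|\le\|g\|$ and using homogeneity yields

$$\langle g,v\rangle\le K\|g\|^{1/N}\big(\|g\|\|v\|+\|Hv\|\big),\qquad v\in\mathbb R^n.$$

The right-hand side is the support function of the compact convex set

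$$\{e+Hs:\ \|e\|\le K\|g\|^{1+1/N},\ \|s\|\le K\|g\|^{1/N}\}.$$

Hence $g$ belongs to this set. ∎

The growth condition in (b) is the conclusion of [1, Lemma 2] with $d=2p$, so Theorem 3 covers the convex functions considered there. Its exponent is very small, and case (a) makes no use of convexity. We now show how little convexity can add. In the plane, the order $d^{-2}$ is exact.

**Example 3.** Let $d\ge8$ be divisible by $4$, and put $i=d/2-2$, $j=d/2$, $X=x_1^i$, and $Y=x_2^j$. For $f=X^2+aXY+Y^2$ with $a>0$, the diagonal entries of $f''$ are nonnegative, and

$$x_1^2x_2^2\det f''=ijXY\big[a(c_1X^2+c_2Y^2)+(c_3-c_4a^2)XY\big].$$

Here, $c_1=2(2i-1)(j-1)$, $c_2=2(2j-1)(i-1)$, $c_3=4(2i-1)(2j-1)$, and $c_4=i+j-1$. Choose $a>0$ so that $c_4a^2-c_3=2a\sqrt{c_1c_2}$. The bracket becomes $a(\sqrt{c_1}X-\sqrt{c_2}Y)^2$. Thus, $f\in\mathcal K(2,d)$, and $f''$ has rank one on a curve $x=(c\tau^j,\tau^i)$, $\tau>0$.

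On this curve, $f'=(A_1\tau^e,A_2\tau^{e+2})$ with $A_1,A_2>0$ and $e=j(2i-1)$. The image of $f''$ is spanned by the derivative of this vector with respect to $\tau$, so $\rho\asymp\tau^{e+2}$. Consequently,

$$\theta(2,d)\le\frac2e=\frac4{d(d-5)}.$$

In higher dimensions, we need convex polynomials whose Hessian is singular on a hyperplane and has a kernel that we can control there. Below, $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, $r=\|y\|$, and $\varphi(y)=r^d/d$.

**Lemma 3.** *Let $n\ge2$, and let $d\ge12$ be divisible by $6$. Let $\beta(y)$ be any sum of a form of degree $d/3-2$ and a form of degree $d/3-1$, and set $B=r^{2d/3}\beta$. Then there exists $f\in\mathcal K(n,d)$ with minimizer $0$ such that, for all $y\ne0$,*

$$f'(0,y)=(B,\ r^{d-2}y),\qquad\rho(0,y)\ge\frac{\big|B-\langle y,B'\rangle/(d-1)\big|}{1+r^{2-d}\|B'\|}. \tag{5}$$

**Proof.** For $y\ne0$, define

$$V=(\varphi'')^{-1}B'=r^{2-d}\Big(B'-\frac{d-2}{d-1}\,\frac{\langle y,B'\rangle}{r^2}\,y\Big),$$

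$$C=\langle B',V\rangle,\qquad D=2\langle C',V\rangle-B''[V]^2.$$

The required function will be

$$f=F+M(t^4+t^d),\qquad F=\varphi+tB+\frac{t^2}2C+\frac{t^3}6D+\Lambda t^4(r^{d-8}+r^{d-4}),$$

where first $\Lambda$ and then $M$ are chosen sufficiently large.

We first check that $C$ and $D$ are polynomials. The formula for $V$ gives $V=r^{-d/3}W$, where $W=r^2\beta'+\pi(y)y$ for a polynomial $\pi$. Both $\langle W,y\rangle$ and $\langle W,W\rangle$ are divisible by $r^2$, and hence so is $\|y+\varepsilon W\|^2$. Therefore, if a polynomial $G$ is divisible by $r^{2k}$, then so is $G(y+\varepsilon W)$. Expanding in $\varepsilon$ shows the same for $\langle G',W\rangle$ and $G''[W]^2$.

Taking $G=B$, we see that $B''[V]^2$ is a polynomial and that $C$ is a polynomial divisible by $r^{d/3}$. Taking $G=C$, we see that $D$ is a polynomial.

The field $V$ is a sum of homogeneous fields of degrees $-1$ and $0$. Thus, the coefficient of $t^j$ in $F$ is a sum of forms of degrees between $d-2j$ and $d-j$. In particular, $\deg f\le d$. Put

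$$\ell=\frac{r^2}{1+r},\qquad\sigma=\frac t\ell.$$

The derivatives of order $i\le2$ of that coefficient are $O(r^{d-i}\ell^{-j})$, uniformly for all $y\ne0$. Hence the rescaled blocks of $F''$ have the form

$$\begin{aligned}
a&=r^{-d}\ell^2F_{tt}=a_0+\sigma a_1+\Lambda\sigma^2a_2,\\
b&=r^{1-d}\ell F_{ty}=b_0+\sigma b_1+\sigma^2b_2+\Lambda\sigma^3b_3,\\
P&=r^{2-d}F_{yy}=P_0+\sigma P_1+\sigma^2P_2+\sigma^3P_3+\Lambda\sigma^4P_4,
\end{aligned}$$

where $a_j$, $b_j$, and $P_j$ are bounded functions of $y\ne0$ that do not depend on $\Lambda$. Since $(1+r^4)/(1+r)^4\ge1/8$, we also have

$$P_0\succeq I,\qquad P_4\succeq\tfrac18I,\qquad a_2\ge\tfrac32.$$

Consequently, for large $\Lambda$,

$$P\succeq\tfrac12(1+\sigma^4)I\qquad\text{for all }\sigma\in\mathbb R,\ y\ne0. \tag{6}$$

Consider the Schur complement $S(\sigma)=a-\langle P^{-1}b,b\rangle$ for fixed $y$. The definitions of $C$ and $D$ give

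$$S(0)=r^{-d}\ell^2\big(C-\langle B',V\rangle\big)=0,$$

$$S'(0)=r^{-d}\ell^3\big(D-2\langle C',V\rangle+B''[V]^2\big)=0.$$

Moreover, $S''(0)=2\Lambda a_2+O(1)$, where the remainder is bounded in $y$ and does not depend on $\Lambda$. Fix $\Lambda$ so that (6) holds and $S''(0)\ge2$ for all $y\ne0$.

By (6), $S'''$ is bounded for $|\sigma|\le1$, uniformly in $y$. Thus, there is $\sigma_0>0$, independent of $y$, such that $S\ge0$ for $|\sigma|\le\sigma_0$. For $|\sigma|\ge\sigma_0$, inequality (6) and the bound $\|b\|^2\le K(1+\sigma^6)$ give $S\ge-K\sigma^2$.

Adding $M(t^4+t^d)$ leaves $b$ and $P$ unchanged and increases $S$ by at least

$$M\sigma^2\big(\ell^4r^{-d}+\sigma^{d-4}(\ell/r)^d\big).$$

For $r\le1$, the first term in parentheses is at least $1/16$. For $r\ge1$ and $|\sigma|\ge\sigma_0$, the second is at least $\sigma_0^{d-4}2^{-d}$. A sufficiently large $M$ therefore makes the Schur complement nonnegative for all $t$ and all $y\ne0$. By continuity, $f$ is convex on $\mathbb R^n$.

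The origin is a critical point of $f$ and hence a minimizer. If there were another, the polynomial $f$ would vanish on a line through the origin. This is impossible because $f(x)=Mt^4+O(\|x\|^5)$ and $f(0,y)=\varphi(y)$.

Finally, the formula for $f'(0,y)$ is immediate, and $v=(1,-V)$ lies in the kernel of

$$f''(0,y)=\begin{pmatrix}C&B'^T\\B'&\varphi''\end{pmatrix}.$$

Since $\varphi''y=(d-1)\varphi'$, we have $\langle f'(0,y),v\rangle=B-\langle y,B'\rangle/(d-1)$. Together with $\|V\|\le r^{2-d}\|B'\|$ and (2), this gives (5). ∎

**Corollary 1.** *There exists $f\in\mathcal K(2,12)$ for which* (1) *is unsolvable at all points of a line through the minimizer, except the minimizer itself.*

To see this, take $\beta=y^2$. Then $B=y^{10}$, and the numerator in (5) equals $y^{10}/11$. Thus, solvability along each fixed ray, asserted in [1, Theorem 1], also fails for convex polynomials.

It remains to choose $\beta$ so that the relative residual decays as slowly as possible. We use a chain polynomial of the kind familiar from examples of large Łojasiewicz exponents (see [13]). Although this polynomial is not convex in general, Lemma 3 places it inside a convex one.

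**Theorem 4.** *Let $n\ge3$ and $q\ge2$ be integers, and let $d=6(q+1)$. There exist $f\in\mathcal K(n,d)$, an integer $L\ge2q^{n-2}$, and an analytic curve $x(\tau)$ with $x(0)=x^*$ such that, for small $\tau>0$,*

$$\rho(x(\tau))\ge c\,\|f'(x(\tau))\|^{1+\frac1{(d-1)L}}>0. \tag{7}$$

*Consequently, for all $n\ge3$ and all even $d\ge18$,*

$$\theta(n,d)\le\frac1{12}\big(\lfloor d/6\rfloor-1\big)^{1-n}\le\frac1{12}\Big(\frac d{11}\Big)^{1-n}.$$

**Proof.** Put $m=n-2$ and

$$p(u)=\sum_{i=1}^{m-1}(u_{i+1}-u_i^q)^2+u_m^{2q},\qquad u\in\mathbb R^m.$$

This polynomial has degree $2q$ and is positive outside the origin. Its Hessian with respect to $u_2,\dots,u_m$ at the origin is $2I$. By the implicit function theorem, there is an analytic curve $u(\tau)$ with $u(0)=0$ and $u_1(\tau)=\tau$ that minimizes $p$ in the other variables over a fixed small ball. For $m=1$, simply take $u(\tau)=\tau$.

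Let $\psi(\tau)=p(u(\tau))$. Comparison with the point $u_i=\tau^{q^{i-1}}$ gives $0<\psi(\tau)\le\tau^{2q^m}$ for small $\tau>0$. Hence $\psi$ has a zero of finite order $L\ge2q^m$. All partial derivatives of $p$ except the first vanish on the curve, so

$$\|p'(u(\tau))\|=|\psi'(\tau)|=O(\psi(\tau)/\tau). \tag{8}$$

Since $d/3-2=2q$, Lemma 3 applies with $y=(y_0,\dots,y_m)$ and

$$\beta(y)=y_0^{2q}\,p\Big(\frac{y_1}{y_0},\dots,\frac{y_m}{y_0}\Big)-y_0^{2q+1}.$$

Let $x(\tau)=(0,y(\tau))$, where $y(\tau)=\psi(\tau)\,(1,u(\tau))$. On this curve, $r\asymp y_0=\psi\asymp\tau^L$ and $\beta=0$. Euler's identity gives $\langle y,\beta'\rangle=-y_0^{2q+1}$. Using this identity and (8), we obtain

$$\partial_i\beta=y_0^{2q-1}\partial_ip=O(r^{2q}/\tau),\quad i\ge1,\qquad\partial_0\beta=-y_0^{2q}-\sum_{i=1}^mu_i\,\partial_i\beta=O(r^{2q}/\tau).$$

Since $B'=r^{2d/3}\beta'$ wherever $\beta=0$, it follows that

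$$B=0,\qquad|\langle y,B'\rangle|\asymp r^{d-1},\qquad r^{2-d}\|B'\|=O(1/\tau).$$

Now (5) yields

$$\|f'(x(\tau))\|=r^{d-1}\asymp\tau^{(d-1)L},\qquad\rho(x(\tau))\ge c\tau r^{d-1},$$

which is (7). Also, $(d-1)L\ge12q^{n-1}$.

For an arbitrary even $d\ge18$, use the example with $q=\lfloor d/6\rfloor-1$. Its degree is at most $d$, and $d\le6q+10\le11q$. ∎

**Remark 2.** For steps of bounded length, the obstruction does not depend on exact singularity of the Hessian. With $f$ from Theorem 4, the polynomial $\tilde f=f+\|x\|^{d+2}$ has a positive definite Hessian outside the origin. At $x(\tau)$, we have $\|\tilde f'\|\asymp r^{d-1}$ and, since $r=o(\tau)$,

$$\min_{\|s\|\le1}\|\tilde f''s-\tilde f'\|\ge c\tau r^{d-1}-O(r^d)\ge c'\|\tilde f'\|^{1+\frac1{(d-1)L}}.$$

By continuity, this estimate persists, with a smaller constant, on an open set whose closure contains the minimizer.

**Remark 3.** Inexact Newton methods commonly require a residual $O(\|f'(x)\|^{1+\theta})$ with a fixed $\theta>0$ [6]. By Theorem 4, for every such $\theta$ there is a convex polynomial of degree $18$, in sufficiently many variables, for which this requirement cannot be met at points arbitrarily close to the minimizer. In its range of validity, (3) gives

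$$\ln\frac1{\theta(n,d)}=n\ln d+O(n+\ln d).$$

Two questions are not settled here. For fixed $n\ge3$, the bounds in (3) differ by one power of $d$. For $6\le d\le16$, we have not determined whether $\theta(n,d)$ tends to zero as $n\to\infty$.
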